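\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Gf}{\Gamma_{\rm free}}
\newcommand{\Gc}{\Gamma_{\rm cl}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Exact asymptotic minimax risk over Sobolev balls for simultaneous deconvolution in random design: kernel phases and free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous deconvolution is studied when the design densities and noise levels differ across the channels and are bounded away from zero and infinity. The errors are stationary Gaussian, with short or long memory, and their known spectral densities have continuous reciprocals. For kernels with degree of ill-posedness $\nu$ and Sobolev balls of smoothness $s$, with $s+\nu>1$, we find the minimax $L^2$-risk up to a factor $1+o(1)$, provided that the signals which long memory can imitate are smooth. The risk is attained without knowledge of the design densities or of the ball. With several channels, the constant depends on the phases of the kernels. When the precision of each channel takes independent random values on $k$ cells, and the kernels have given power-law moduli, the mean effective noise level lies between the first inverse moments of the free and the classical convolution of the precision laws. Kernels with asymptotically linear phase attain the upper bound, and quadratic chirps attain the lower bound as $k\to\infty$. The ratio of the two bounds can be arbitrarily large.\\

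{\bf AMS Subject Classification: 62G05, 62G20, 62G08, 46L54}
\end{abstract}

\section{Introduction}

Let $f$ be a real function of period one, to be recovered from the data
\begin{equation}\label{model}
y_{li}=(g_l*f)(t_{li})+\sigma_l(t_{li})\,\varepsilon^{(l)}_i,\qquad l=1,\dots,r,\quad i=1,\dots,N.
\end{equation}
The number of channels $r$ is fixed. The real periodic kernels $g_l$ and the positive functions $\sigma_l$ are known. Each $t_{li}$ has density $h_l$ on $[0,1]$, and each $\varepsilon^{(l)}$ is a centered stationary Gaussian sequence. The design points and the $r$ error sequences are mutually independent. This is the random design model of Benhaddou~(2026).

The model describes several LiDAR instruments that view one scene. Each has its own pulse shape $g_l$, and each measures some parts of the scene much better than others. One would like to know how far the instruments can make up for each other's poorly measured regions, and which pulse shapes do this best. For bounded densities, convergence rates cannot answer either question, since they are blind to the shape of $h_l$ and to the phases of the kernels.

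Under regular design, rates for the multichannel problem were obtained by De Canditiis and Pensky~(2006) and Pensky and Sapatinas~(2009), and, with long memory, by Benhaddou et al.~(2014) and Kulik, Sapatinas and Wishart~(2015). For direct regression under random design, Efromovich~(1999), Yang~(2001) and Kulik and Raimondo~(2009) showed that homoskedastic long memory affects the rate only through the mean of $f$. Benhaddou~(2026) studied wavelet thresholding in (\ref{model}) over Besov balls. His upper bounds carry logarithmic factors, and under heteroskedastic long memory they do not match his lower bounds.

Exact constants go back to Pinsker~(1980). They were found for heteroskedastic regression by Efromovich and Pinsker~(1996), see also Galtchouk and Pergamenshchikov~(2008), and for inverse problems that are diagonal in the basis of the ellipsoid by Cavalier and Tsybakov~(2002). For general random operators, Pathak, Wainwright and Xiao~(2024) gave a variational expression that is accurate up to a constant factor. The difficulty in (\ref{model}) is that the kernels are diagonal in frequency while the designs are diagonal in space. With several channels, the two effects do not separate.

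This paper has two objectives. The first is the exact asymptotic minimax risk over Sobolev balls, under Assumptions A.1--A.4 below. It is Pinsker's risk with variances read from the diagonal of the inverse of one operator, plus a finite-dimensional long-memory term (Theorems~\ref{th:low} and~\ref{th:up}). For power-law kernels the operator enters through an effective noise level $\Gamma$, which depends on the phases (Theorem~\ref{th:ex}).

The second objective is to find the best and the worst kernels when the precision of each channel varies independently from cell to cell (Theorem~\ref{th:free}). Among kernels with given power-law moduli, the familiar ones, such as exponential or Laplace kernels, are the worst on average, and their noise level is given by a classical convolution. No choice of phases improves on the corresponding free convolution, and chirps reach it as the cells become small. For example, take two equally strong channels whose precisions are $a$ or $b$ with equal probability. The two extreme noise levels are
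\begin{equation}\label{twopoint}
\Gf=\frac1{\sqrt{ab}},\qquad \Gc=\frac1{4a}+\frac1{4b}+\frac1{a+b}.
\end{equation}

\section{Fourier Representation of the Model}

Write $e_m(t)=e^{2\pi imt}$, $\tilde f(m)=\langle f,e_m\rangle$ and $\langle m\rangle=\max(1,|m|)$. Let $\Pi_K$ be the projection onto the frequencies $|m|\le K$. For $s,Q>0$, put
\[
\|f\|_s^2=\sum_m\langle m\rangle^{2s}|\tilde f(m)|^2,\qquad \Theta(s,Q)=\{f \mbox{ real}:\|f\|_s^2\le Q\}.
\]
The $L^2$-norm is $\|\cdot\|$, and $c,C$ are positive constants that do not depend on $N$. Define
\[
D_m=\Big(\sum_{l=1}^r|\tilde g_l(m)|^2\Big)^{1/2},\qquad u_l(m)=\tilde g_l(m)/D_m .
\]
{\bf Assumption A.1.} The functions $h_l$ and $\sigma_l$ are measurable, bounded and bounded away from zero.\\
{\bf Assumption A.2.} $\EE\varepsilon^{(l)}_i\varepsilon^{(l)}_{i+j}=\int_{-1/2}^{1/2}\varphi_l(x)e_j(x)dx$, where $\varphi_l$ is known and $1/\varphi_l$ is finite and continuous. Channel $l$ is said to have \emph{long memory} if $1/\varphi_l(0)=0$, and \emph{short memory} otherwise.\\
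{\bf Assumption A.3.} For some $\nu\ge0$ and $\delta\in(0,1]$, all $m$ and all $K\ge1$,
\[
c\langle m\rangle^{-2\nu-1+\delta}\le D_m^2\le C\langle m\rangle^{-2\nu},\qquad \sum_{|m|\le K}D_m^{-2}\le CK^{2\nu+1}.
\]

\begin{remark}
Assumption A.2 covers white noise and long-memory fractional Gaussian noise. It also covers moving averages with coefficients $(j+1)^{-(\alpha_l+1)/2}$, $0<\alpha_l<1$, for which $\varphi_l(x)\asymp|x|^{\alpha_l-1}$. Assumption A.3 holds with $\nu=\min_l\nu_l$ if $|\tilde g_l(m)|\asymp\langle m\rangle^{-\nu_l}$. It places no condition on the phases, and individual kernels may have zeros.
\end{remark}

Let $D$ and $U_l$ be the Fourier multipliers with symbols $D_m$ and $u_l(m)$. Then $g_l*f=U_lDf$ and $\sum_lU_l^*U_l=1$. Define the \emph{precision profile} of channel $l$ by
\[
w_l(t)=J_l\,\frac{h_l(t)}{\sigma_l^2(t)},\qquad J_l=\int_{-1/2}^{1/2}\frac{dx}{\varphi_l(x)},
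\]
and choose constants with $0<w_*\le w_l\le w^*$. We identify a bounded function with multiplication by it. The central object is the operator
\begin{equation}\label{A}
A=\sum_{l=1}^rU_l^*w_lU_l,\qquad\mbox{with}\qquad d_m=\langle A^{-1}e_m,e_m\rangle .
\end{equation}
Note that $w_*\le A\le w^*$ and $d_{-m}=d_m$.

Long memory makes it hard to detect a multiple of $\sigma_l$ in channel $l$. Put $c_l(F)=\int_0^1(U_lF)h_l/\sigma_l$. Let $\cV$ be the space of real $v\in L^2$ such that $U_lv$ is a multiple of $\sigma_l$ in every long-memory channel and is zero in every other channel. For $v\in\cV$ we have $U_lv=c_l(v)\sigma_l$, so $\dim\cV\le r$.\\
{\bf Assumption A.4.} $s+\nu>1$, and $\|D^{-1}v\|_s<\infty$ for all $v\in\cV$.

\begin{remark}\label{rem:V}
The second part of A.4 is often automatic. If all channels have short memory, then $\cV=\{0\}$. If all $\sigma_l$ are constant, then $\cV$ contains only constants. If $r\ge2$ and no $\tilde g_l(m)$ vanishes, then $\cV=\{0\}$ unless the $r$ sequences $\tilde\sigma_l(m)/\tilde g_l(m)$ are all proportional.
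\end{remark}

\section{Estimation algorithm}

Let $\Omega_l$ be the inverse of the covariance matrix of $(\varepsilon_1^{(l)},\dots,\varepsilon_N^{(l)})$, and let $\beta_l={\bf1}^T\Omega_l{\bf 1}$. Put $n=\lfloor\sqrt N/\ln N\rfloor$ and $L=\lceil\ln N\rceil$.

Fix $n_0$ such that $\Pi_{n_0}$ is injective on $\cV$, and let $\cW$ be the orthogonal complement of $\Pi_{n_0}\cV$. Then real $L^2$ is the direct sum of $\cV$ and $\cW$, and $\cW$ contains all frequencies above $n_0$. For $n\ge n_0$, set $\cW_n=\Pi_n\cW\subset\cW$. Define the vectors
\[
Y_l=\big(y_{li}/\sigma_l(t_{li})\big)_{i\le N},\qquad X_l(F)=\big((U_lF)(t_{li})/\sigma_l(t_{li})\big)_{i\le N}.
\]
The first step fits all channels jointly:
\begin{equation}\label{gls}
(\widehat v,\widehat\psi)=\arg\min_{v\in\cV,\ \psi\in\cW_n}\ \sum_l\big(Y_l-X_l(v+\psi)\big)^T\Omega_l\big(Y_l-X_l(v+\psi)\big).
\end{equation}
Let $z=D^{-1}\widehat\psi$. The variance $V_m$ of $\tilde z(m)$ given the design can be computed from the design points.

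The second step chooses a filter. Consider the Fourier multipliers $\lambda$ with
\begin{equation}\label{filters}
\lambda_m=1\ \ (|m|\le L),\qquad \lambda_m=\big(1-(|m|/K)^a\big)_+\ \ (|m|>L),
\end{equation}
where $K\in\{L,\dots,n\}$ and $a\in\{1/L,2/L,\dots,L\}$. Let $\widehat\lambda$ minimize
\[
{\rm Crit}(\lambda)=\sum_m\big\{(\lambda_m^2-2\lambda_m)|\tilde z(m)|^2+2\lambda_mV_m\big\}
\]
over this family. The estimator $\widehat f$ is the projection of $D^{-1}\widehat v+\widehat\lambda z$ onto the $L^2$-ball of radius $L$. If the minimizer in (\ref{gls}) is not unique, put $\widehat f=0$. The procedure does not use $h_l$, $s$ or $Q$.

\begin{lemma}\label{lem:noise}
Under A.2, $\|\Omega_l\|\le C$, $N^{-1}\tr\,\Omega_l\to J_l$, $\beta_l/N\to1/\varphi_l(0)$ and $\beta_l\to\infty$. If $\varphi_l(x)\asymp|x|^{\alpha_l-1}$ with $0<\alpha_l<1$, then $\beta_l\asymp N^{\alpha_l}$.
\end{lemma}

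Given the design, the Fisher information for $F=Df$ is the quadratic form $\widehat\cI(F)=\sum_lX_l(F)^T\Omega_lX_l(F)$. We compare it with the forms
\[
\cI_0(v)=\sum_l\beta_lc_l(v)^2,\qquad \cI(F)=\langle AF,F\rangle+\sum_l\Big(\frac1{\varphi_l(0)}-J_l\Big)|c_l(F)|^2 .
\]

\begin{lemma}\label{lem:info}
Under A.1--A.3, $\cI(\psi)\asymp\|\psi\|^2$ on $\cW$. Outside a set of designs of probability $O(N^{-2})$, uniformly in $v\in\cV$ and $\psi\in\cW_n$,
\[
\widehat\cI(v+\psi)=(1+o(1))\big\{\cI_0(v)+N\cI(\psi)\big\}.
\]
\end{lemma}

\section{Asymptotic Properties of the Estimator}

Let $\mathcal R_N=\inf_{\check f}\sup_{f\in\Theta(s,Q)}\EE\|\check f-f\|^2$. The infimum is over all estimators, including those that use $h_l$, $s$ and $Q$. Define $M=M_N$ and $\cP_N$ by
\begin{equation}\label{pinsker}
\frac1N\sum_m\frac{d_m}{D_m^2}\langle m\rangle^s\big(M^s-\langle m\rangle^s\big)_+=Q,\qquad
\cP_N=\frac1N\sum_m\frac{d_m}{D_m^2}\Big(1-\frac{\langle m\rangle^s}{M^s}\Big)_+ .
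\end{equation}
By A.3, $M\asymp N^{1/(2s+2\nu+1)}$ and $\cP_N\asymp M^{-2s}$. Let $\cB_N=\EE\|D^{-1}v\|^2$, where $v$ is centered Gaussian on $\cV$ with precision form $\cI_0$. In particular, $\cB_N=0$ if $\cV=\{0\}$.

\begin{theorem}\label{th:low}
Let A.1--A.4 hold. Then, as $N\to\infty$,
\[
\mathcal R_N\ge(1-o(1))(\cP_N+\cB_N).
\]
\end{theorem}

\begin{theorem}\label{th:up}
Let A.1--A.4 hold. Then, as $N\to\infty$,
\[
\sup_{f\in\Theta(s,Q)}\EE\|\widehat f-f\|^2\le(1+o(1))(\cP_N+\cB_N).
\]
\end{theorem}

Thus $\mathcal R_N\sim\cP_N+\cB_N$. Define the \emph{effective noise level}
\begin{equation}\label{Gamma}
\Gamma=\lim_{K\to\infty}\frac1K\sum_{m=1}^K\frac{d_m}{m^{2\nu}D_m^2}
\end{equation}
whenever the limit exists. In that case the sums in (\ref{pinsker}) are asymptotic to integrals, and
\begin{equation}\label{closed}
\cP_N\sim\frac{[Q(2s+2\nu+1)]^{\frac{2\nu+1}{2s+2\nu+1}}}{2\nu+1}\left[\frac{2s}{s+2\nu+1}\cdot\frac{\Gamma}{N}\right]^{\frac{2s}{2s+2\nu+1}}.
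\end{equation}
When $\cB_N=o(\cP_N)$, the sample size needed for a given accuracy is therefore asymptotically proportional to $\Gamma$. Below, $p=(p_1,\dots,p_r)$ is a probability vector.

\begin{theorem}\label{th:ex}
Let A.1--A.3 hold. The limit (\ref{Gamma}) exists in each of the following cases.

(i) {\rm Asymptotically linear phases.} If $m^\nu D_m\to1$, $|u_l(m)|^2\to p_l$ and $u_l(m+1)\overline{u_l(m)}\to p_le^{-2\pi ib_l}$ as $m\to\infty$, then
\[
\Gamma=\int_0^1\Big(\sum_lp_lw_l(t+b_l)\Big)^{-1}dt .
\]

(ii) {\rm An echo.} Let $r=2$, $w_2\equiv1$, $\tilde g_1(m)=\langle m\rangle^{-\nu}$ and $g_2(t)=g_1(t)+\rho g_1(t-\theta)$, with $\rho$ real and $\theta$ irrational. Then $\Gamma=\int_0^1(H_t^{-1})_{00}\,dt$, where $H_t$ is the quasi-periodic Schr\"odinger operator on $\ell^2(\mathbb Z)$,
\[
(H_tx)_j=\rho(x_{j+1}+x_{j-1})+\big(1+\rho^2+w_1(t+j\theta)\big)x_j .
\]

(iii) {\rm Chirps.} Let $\tilde g_l(m)=\sqrt{p_l}\,m^{-\nu}e^{i\pi\theta_lm^2}$ for $m\ge1$, with $\theta_l-\theta_{l'}$ irrational for $l\ne l'$. Put $\bar w=\sum_lp_l\int w_l$. Then
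\[
\frac1{\bar w}\le\Gamma\le\frac1{\bar w}+\frac1{w_*\bar w^2}\sum_lp_l^2\,\Big\|w_l-\int w_l\Big\|^2 .
\]
\end{theorem}

Suppose that all channels have the same profile $w$ and that $p_l=1/r$. Kernels with identical phases give $\Gamma=\int1/w$ for every $r$. Chirps with the same moduli give $\Gamma=1/\int w+O(1/r)$, uniformly over $w_*\le w\le w^*$. So the phases alone can remove almost all of the cost of an uneven design.

We now ask which kernels are best for a fixed number of channels. Divide $[0,1]$ into equal intervals $I_1,\dots,I_k$, and let
\begin{equation}\label{patch}
w_l=\sum_{j=1}^k\xi_{lj}\II_{I_j},\qquad \xi_{lj}\mbox{ independent, with law $\mu_l$ on }[w_*,w^*].
\end{equation}
The profiles are drawn first and are then held fixed as $N\to\infty$. They are realized, for instance, by $h_l$ proportional to $w_l$ and a suitable constant $\sigma_l$. Let $\mu_l^p$ be the law of $p_l\xi_{l1}$, and put
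\[
\Gf(p)=\int\frac1x\,d(\mu^p_1\boxplus\dots\boxplus\mu_r^p)(x),\qquad
\Gc(p)=\int\frac1x\,d(\mu^p_1*\dots*\mu_r^p)(x).
\]
Here $\boxplus$ is the free additive convolution of Voiculescu~(1986). The number $\Gf(p)$ can be computed from the scalar equation (\ref{freeeq}) below.

\begin{theorem}\label{th:free}
Let the profiles be given by (\ref{patch}). Let the kernels be non-random and satisfy A.3 with $m^\nu D_m\to1$, and suppose that the limit (\ref{Gamma}) exists almost surely. Then $\Var\,\Gamma\le C/k$, where $C$ depends only on $r,w_*,w^*$, and the following hold.

(i) For every $k$, $\ \EE\Gamma\ge\inf_p\Gf(p)$.

(ii) If $|u_l(m)|^2\to p_l$ for all $l$, then, for every $k$ and all phases,
\[
\Gf(p)\le\EE\Gamma\le\Gc(p).
\]

(iii) The kernels of Theorem~\ref{th:ex}(i) give $\EE\Gamma=\Gc(p)$ for every $k$. The chirps of Theorem~\ref{th:ex}(iii) give $\EE\Gamma\to\Gf(p)$ as $k\to\infty$.
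\end{theorem}

By (i) and (iii), chirps with a suitable $p$ are optimal for fine cells even among kernels that divide their power between the channels differently at each frequency. For $r=2$, $p=(1/2,1/2)$ and $\mu_l$ uniform on $\{a,b\}$, the free convolution is the arcsine law on $[a,b]$, which gives (\ref{twopoint}). With $a=0.01$ and $b=1$, the two levels are $10$ and about $26.2$. Their ratio tends to infinity as $a\to0$.

\section{Discussion}

We have found the exact asymptotic risk in (\ref{model}) and, under (\ref{patch}), the extreme values of its constant. Besov balls other than Sobolev balls, unknown $\sigma_l$ or $\varphi_l$, and the case where A.4 fails are not covered. In Theorem~\ref{th:free}, the kernels may not depend on the realized profiles.

1. In the heteroskedastic case of Benhaddou~(2026), Remark~\ref{rem:V} shows that typically $\cB_N=0$ when $r\ge2$. Memory then enters only through $J_l$. Since $J_l\ge1/\Var\,\varepsilon_1^{(l)}$, dependent errors are then no worse than independent errors with the same variance. If all channels are homoskedastic, with $\tilde g_l(0)=1$ and $\varphi_l(x)\asymp|x|^{\alpha_l-1}$, then
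\[
\cB_N=\Big(\sum_l\beta_l/\sigma_l^2\Big)^{-1}\asymp N^{-\max_l\alpha_l}.
\]
By Theorem~\ref{th:up}, the term $N^{-\min_l\alpha_l}$ in the lower bound of that paper cannot hold in general.

2. For $r=1$, (\ref{A}) gives $d_m=J_1^{-1}\int\sigma_1^2/h_1$ for every kernel. With white errors this is the coefficient of Efromovich and Pinsker~(1996). For constant profiles $A$ is diagonal, as in Cavalier and Tsybakov~(2002). The phases matter only when there are both several channels and uneven profiles. The separate roles of $\tr\,\Omega_l$ and $\beta_l$ appear in Yang~(2001). Our choice of filter follows the unbiased risk method of Kneip~(1994) and Cavalier et al.~(2002).

3. Asymptotic freeness of independent random multipliers in time and in frequency is due to Tulino et al.~(2010); see also Anderson and Farrell~(2014). Haikin, Zamir and Gavish~(2017, 2018) observed the corresponding spectra for structured frames under random erasures, including chirp frames. They proved optimality for moments of order at most four and conjectured that it holds more widely. Kunisky~(2023) proved limit theorems of this kind. The lower bound in Theorem~\ref{th:free} is an optimality statement for the inverse moment. It combines the usual leave-one-out resolvent identity with a concavity argument. The upper bound adapts a Golden--Thompson argument that is standard for random Schr\"odinger operators (Pastur and Figotin~(1992)). Deducing freeness from a single crossing parameter is in the spirit of Bandeira, Boedihardjo and van Handel~(2023).

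\section{Proofs}

We use the Hanson--Wright inequality (Rudelson and Vershynin~(2013)): if $Z$ has independent, centered, uniformly sub-Gaussian coordinates, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{HW}
|Z^THZ-\EE Z^THZ|\le C(\|H\|_F\sqrt x+\|H\|x).
\end{equation}
The next lemma takes the place of a common eigenbasis.

\begin{lemma}\label{lem:alg}
Let $\mathfrak A$ be the set of bounded operators $X$ on complex $L^2$ such that, for $Y=X$ and $Y=X^*$,
\begin{equation}\label{loc}
\lim_{K\to\infty}\sup_m\sum_{|j|>K}|\langle Ye_m,e_{m+j}\rangle|^2=0 .
\end{equation}
Then $\mathfrak A$ is a unital $C^*$-algebra that contains all bounded Fourier multipliers, all bounded functions, and $A^{-1}$. For any free ultrafilter $\omega$ on $\mathbb N$,
\[
\tau(X)=\lim_{K\to\omega}\frac1K\sum_{m=1}^K\langle Xe_m,e_m\rangle
\]
is a tracial state on $\mathfrak A$, and $\tau(a)=\int a$ for every bounded function $a$.
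\end{lemma}

\noindent{\bf Proof.} Multipliers satisfy (\ref{loc}) trivially, and functions satisfy it by Parseval's identity. The set is closed under sums, adjoints and norm limits. If $X,Y\in\mathfrak A$, then $Ye_m$ is uniformly close to a bounded combination of $e_{m-K},\dots,e_{m+K}$. Applying (\ref{loc}) for $X$ to these vectors shows that $XY$ satisfies (\ref{loc}). So $\mathfrak A$ is a $C^*$-algebra, and it contains the inverses of its invertible elements. Finally, the series $(XY)_{mm}=\sum_jX_{m,m+j}Y_{m+j,m}$ converges uniformly in $m$, and limits of Ces\`aro means are shift invariant. Hence $\tau(XY)=\tau(YX)$. $\Box$

\medskip
Write $\|X\|_\tau=\tau(X^*X)^{1/2}$. Then
\begin{equation}\label{holder}
|\tau(XYZ)|\le\|X\|\,\|Y\|_\tau\|Z\| .
\end{equation}
In particular, $\tau(A^{-1})=\tau(A'^{-1})$ if $A'\in\mathfrak A$ is invertible and $\|A-A'\|_\tau=0$. If $\tau(X)$ does not depend on $\omega$, it is an ordinary limit.

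\medskip
\noindent{\bf Proof of Theorem~\ref{th:low}.} {\bf The prior.} Fix $\epsilon\in(0,1)$. Take a continuous $\chi\ge0$ that vanishes on $[0,\epsilon/2]$ and satisfies $\chi^2(x)\le(1-\epsilon)(x^{-s}-1)_+$, with equality for $x\ge\epsilon$. Let $R$ be the multiplier with symbol $R_m=\chi(|m|/M)$. Put $f=D^{-1}(v+\psi)$, where $v$ and $\psi$ are independent, real, centered Gaussian elements. Here $v\in\cV$ has precision form $\epsilon\,\cI_0$, and $\psi$ has covariance $N^{-1}RA^{-1}R$. For large $N$ we have $\psi\in\cW_n$.

By (\ref{pinsker}),
\[
\EE\|D^{-1}\psi\|_s^2=N^{-1}\sum_m\langle m\rangle^{2s}R_m^2d_mD_m^{-2}\le(1-\epsilon)Q .
\]
In the norm $\|\cdot\|_s$, the covariance of $D^{-1}\psi$ has operator norm at most $CM^{2s+2\nu+1-\delta}/N=O(M^{-\delta})$. Therefore $\Var\|D^{-1}\psi\|_s^2\to0$. Also, $\|D^{-1}v\|_s\to0$ in probability, by A.4 and because $\beta_l\to\infty$. So $\pi_N=\Pr(f\notin\Theta(s,Q))\to0$.

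{\bf The posterior.} Fix a design for which Lemma~\ref{lem:info} holds. The posterior law of $f$ is Gaussian, and the trace $T$ of its covariance depends only on the design. The $c_l$ are fixed bounded functionals, and $\psi$ has only frequencies above $\epsilon M/2$. Hence $\cI(\psi)=(1+o(1))\langle A\psi,\psi\rangle$ on the range of $R$.

Up to factors $1+o(1)$ in the order of quadratic forms, the posterior covariance of $(v,\psi)$ is thus block diagonal. With $Z=RA^{-1/2}$, its second block is
\[
N^{-1}Z(1+Z^*AZ)^{-1}Z^*=N^{-1}R(A+RAR)^{-1}R .
\]
Let $x_m=A^{-1}e_m$. Lemma~\ref{lem:alg} and the uniform continuity of $\chi$ give $\|(R-R_m)x_m\|\to0$, uniformly in $m$. It follows that $(A+RAR)x_m=(1+R_m^2)e_m+o(1)$ in norm. Since $A+RAR\ge w_*$,
\[
\langle R(A+RAR)^{-1}Re_m,e_m\rangle=\frac{R_m^2}{1+R_m^2}\,d_m+o(1),
\]
uniformly in $m$. The left side vanishes for $|m|\ge M$. For $|m|\ge\epsilon M$, the fraction is at least $(1-\epsilon)(1-|m|^s/M^s)_+$. The frequencies below $\epsilon M$ contribute at most $C\epsilon\cP_N$ to $\cP_N$. The first block contributes $\cB_N/(1+\epsilon)$ to the trace. Therefore
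\[
T\ge(1-C\epsilon-o(1))(\cP_N+\cB_N).
\]

{\bf Restriction to the ball.} Let $G$ be a centered Gaussian element with the posterior covariance, so that $\EE\|G\|^4\le3T^2$. Anderson's lemma and the inequality $\min(x,b)\ge x-x^2/(4b)$ give, for any estimator $\check f$,
\[
\EE\big[\min(\|\check f-f\|^2,T/\epsilon)\mid\mbox{data}\big]\ge\EE\min(\|G\|^2,T/\epsilon)\ge(1-\epsilon)T .
\]
Hence, given the design, $\EE\big[\|\check f-f\|^2\II(f\in\Theta(s,Q))\big]\ge(1-\epsilon-\pi_N/\epsilon)T$. Average over the designs, let $N\to\infty$, and then let $\epsilon\to0$. $\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:noise}.} Drop the index $l$ and put $\Sigma=\Omega^{-1}$. Maximizing pointwise in the spectral domain gives
\[
x^T\Omega x=\sup_y(2x^Ty-y^T\Sigma y)\le\int\Big|\sum_jx_je_j\Big|^2\frac1\varphi .
\]
Hence $\|\Omega\|\le C$ and $\Omega_{ii}\le J$, and $\beta/N$ is at most the Fej\'er mean of $1/\varphi$ at zero.

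Next, $1/\Omega_{ii}$ is the error variance for predicting $\varepsilon_i$ from the other $N-1$ errors. By Kolmogorov's interpolation formula, it tends to $1/J$ as $\min(i,N-i)\to\infty$.

Finally, $\beta\ge N^2/{\bf1}^T\Sigma{\bf1}$, and ${\bf1}^T\Sigma{\bf1}/N$ is the Fej\'er mean of $\varphi$ at zero. This mean is $o(N)$, and it tends to $\varphi(0)$ if $\varphi(0)<\infty$. If $\varphi\asymp|x|^{\alpha-1}$, the two Fej\'er means have orders $N^{\alpha-1}$ and $N^{1-\alpha}$. $\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:info}.} We have
\[
\cI(F)=\sum_l\big\{J_l\Var_{h_l}(U_lF/\sigma_l)+c_l(F)^2/\varphi_l(0)\big\}.
\]
So $\cI$ is bounded and nonnegative, and its null space is $\cV$. Suppose that $\cI(\psi_j)\to0$ for unit vectors $\psi_j\in\cW$. Every weak limit point lies in $\cV\cap\cW=\{0\}$. Then $c_l(\psi_j)\to0$, so $\langle A\psi_j,\psi_j\rangle\to0$, which is impossible. This proves the first claim.

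Since the design points are independent, Lemma~\ref{lem:noise} gives
\[
\EE\widehat\cI(\psi)=\sum_l\big\{\tr\,\Omega_l\,\Var_{h_l}(U_l\psi/\sigma_l)+\beta_lc_l(\psi)^2\big\}=N\cI(\psi)+o(N)\|\psi\|^2 .
\]
Let $F$ be an element of the real trigonometric basis of degree at most $n$, or a sum or difference of two such elements. The coordinates of $Z=X_l(F)-c_l(F){\bf1}$ are independent, centered and uniformly bounded. Note that $\|\Omega_l{\bf1}\|^2\le C\beta_l\le CN$. By (\ref{HW}) and Hoeffding's inequality,
\[
|Z^T\Omega_lZ-\EE Z^T\Omega_lZ|\le C\sqrt{N\ln N},\qquad|{\bf1}^T\Omega_lZ|\le C\sqrt{\beta_l\ln N}
\]
for all these $F$ and all $l$, with probability $1-O(N^{-2})$. By polarization, on $\cW_n$,
\[
|\widehat\cI(\psi)-\EE\widehat\cI(\psi)|\le Cn\sqrt{N\ln N}\,\|\psi\|^2=o(N)\|\psi\|^2 .
\]

For $v\in\cV$ we have $X_l(v)=c_l(v){\bf1}$, so $\widehat\cI(v)=\cI_0(v)$. Only long-memory channels, in which $\beta_l=o(N)$, enter the cross term. It is bounded by
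\[
C\sum_l|c_l(v)|\big(\beta_l+\sqrt{\beta_ln\ln N}\big)\|\psi\|=o(1)\,\big(\cI_0(v)\,N\|\psi\|^2\big)^{1/2}.\qquad\Box
\]

\medskip
\noindent{\bf Proof of Theorem~\ref{th:up}.} All bounds are uniform over $\Theta(s,Q)$. Write $Df=v+\psi$ with $v\in\cV$ and $\psi\in\cW$, and put $f_0=D^{-1}v$ and $f_1=f-f_0$. By A.4 and $\dim\cV<\infty$, we have $\|f_0\|_s\le C$ and $\|(1-\Pi_L)f_0\|_s=o(1)$.

{\bf The joint fit.} For $\psi'=(1-\Pi_n)\psi$,
\[
\|U_l\psi'\|^2\le Cn^{-2s-2\nu},\qquad\|U_l\psi'\|_\infty^2\le Cn^{1-2s-2\nu}\le C/n .
\]
So $\widehat\cI(\psi')$ is at most a sum of independent terms in $[0,C/n]$ whose total mean is $O(N^{-c})$. By Chernoff's bound, $\widehat\cI(\psi')\le1/L$ with probability $1-O(N^{-2})$. We condition on a design for which this bound and Lemma~\ref{lem:info} hold. The remaining designs contribute $O(L^2N^{-2})=o(\cP_N)$ to the risk.

The error $(\widehat v-v,\widehat\psi-\Pi_n\psi)$ is Gaussian with precision form $\widehat\cI$. Its mean is the $\widehat\cI$-orthogonal projection of $\psi'$, so it has squared $\widehat\cI$-norm at most $1/L$. By Lemma~\ref{lem:info},
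\begin{equation}\label{par}
\EE\|D^{-1}\widehat v-f_0\|^2\le(1+o(1))\cB_N .
\end{equation}
The same lemma gives ${\rm Cov}(\widehat\psi)\le C/N$ and, for $n_0<|m|\le n$,
\[
c\le ND_m^2V_m\le(1+o(1))d_m',\qquad d_m'=\max_x\{2\,{\rm Re}\,\tilde x(m)-\cI(x)\},
\]
where $x$ ranges over the complexification of $\cW$. The maximizer is the image of $e_m$ under a fixed bounded operator, so it tends weakly to zero as $|m|\to\infty$. The terms $c_l(x)$ in $\cI(x)$ therefore vanish in the limit, and $d_m'\le d_m+o(1)$.

{\bf The oracle filter.} Put $\rho(\lambda)=\|(1-\lambda)f_1\|^2+\sum_m\lambda_m^2V_m$. Let $\lambda^\circ$ be the filter (\ref{filters}) with $K=K^\circ=\lceil M\rceil$ and the smallest grid value $a\ge s$. Then $1-\lambda_m^\circ\le(|m|/M)^s\II(|m|>L)$. Moreover, $\lambda_m^\circ$ is uniformly within $o(1)$ of $\lambda_m^*=(1-\langle m\rangle^s/M^s)_+$. Hence, by (\ref{pinsker}),
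\begin{equation}\label{oracle}
\rho(\lambda^\circ)\le QM^{-2s}+\frac1N\sum_m(\lambda_m^*)^2\frac{d_m}{D_m^2}+o(\cP_N)=(1+o(1))\cP_N .
\end{equation}

{\bf The selected filter.} Let $\zeta=z-\Pi_nf_1$ and $\ell(\lambda)=\|\lambda z-f_1\|^2$. Put $\Xi=\|f_1\|^2+2\langle\lambda^\circ f_1,\zeta\rangle$, which does not depend on $\lambda$. Expanding the squares gives
\begin{align*}
\ell(\lambda)-\rho(\lambda)&=\sum_m\lambda_m^2(|\tilde\zeta(m)|^2-V_m)-2\langle\lambda(1-\lambda)f_1,\zeta\rangle,\\
{\rm Crit}(\lambda)+\Xi-\ell(\lambda)&=-2\sum_m\lambda_m(|\tilde\zeta(m)|^2-V_m)-2\langle(\lambda-\lambda^\circ)f_1,\zeta\rangle .
\end{align*}
For a filter with cutoff $K$, the covariance of $\Pi_{K\vee K^\circ}\zeta$ has norm at most $\eta=C(K\vee K^\circ)^{2\nu+1-\delta}/N$.

Suppose first that $\zeta$ is centered. In standard Gaussian coordinates, the two quadratic forms have operator norm at most $\eta$ and squared Frobenius norm at most $\eta\sum_m\lambda_m^2V_m$. The two inner products have variance at most $2\eta(\rho(\lambda)+\rho(\lambda^\circ))$. There are at most $N$ filters. So, for any fixed $\kappa$, with probability $1-O(N^{-2\kappa})$, all four terms are at most
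\begin{equation}\label{dev}
C\sqrt{\eta L\,(\rho(\lambda)+\cP_N)}+C\eta L
\end{equation}
in absolute value, for every filter. Restoring the mean of $\zeta$ multiplies the law by a likelihood ratio with second moment at most $e^{1/L}$. The exceptional probability is then $O(N^{-\kappa})$.

If $K\le K^\circ$, then $\eta L\le CLM^{-\delta}\cP_N$. If $K>K^\circ$, then $\lambda_m\ge c/L$ for $|m|\le K/2$, so $\rho(\lambda)\ge cK^{2\nu+1}/(NL^2)$ and $\eta L\le CL^3M^{-\delta}\rho(\lambda)$. Thus (\ref{dev}) is $o(\rho(\lambda)+\cP_N)$, uniformly in $\lambda$.

Now ${\rm Crit}(\widehat\lambda)\le{\rm Crit}(\lambda^\circ)$ and (\ref{oracle}) give $\ell(\widehat\lambda)\le(1+o(1))\cP_N$ outside the exceptional event. On that event, use $\ell(\widehat\lambda)\le2\|f_1\|^2+2\|\zeta\|^2$ and $\EE\|\zeta\|^4\le N^C$, and take $\kappa$ large. This yields
\begin{equation}\label{nonpar}
\EE\|\widehat\lambda z-f_1\|^2\le(1+o(1))\cP_N .
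\end{equation}

{\bf The cross term.} The space $D^{-1}\cV$ is finite-dimensional, and $\widehat\lambda_m=1$ for $|m|\le L$. Hence
\[
|\langle D^{-1}\widehat v-f_0,\widehat\lambda z-f_1\rangle|\le\|D^{-1}\widehat v-f_0\|\big(\|\Pi_L\zeta\|+o(1)\|\widehat\lambda z-f_1\|\big).
\]
Since $\EE\|\Pi_L\zeta\|^2\le CL^{2\nu+1}/N=o(\cP_N)$, the right side has expectation $o(\cP_N+\cB_N)$. The final projection does not increase the loss once $L^2\ge Q$. The theorem follows from (\ref{par}) and (\ref{nonpar}). $\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:ex}.} When $m^\nu D_m\to1$, the limit (\ref{Gamma}) along $\omega$ equals $\tau(A^{-1})$.

(i) By dominated convergence, as $m\to\infty$,
\[
\|(U_l^*w_lU_l-p_lw_l(\cdot+b_l))e_m\|^2=\sum_j|\tilde w_l(j)|^2\,\big|\overline{u_l(m+j)}u_l(m)-p_le^{2\pi ijb_l}\big|^2\to0 .
\]
So $A$ may be replaced by the function $\sum_lp_lw_l(\cdot+b_l)$.

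(ii) Let $T_\theta$ be translation by $\theta$. The terms in (\ref{Gamma}) are the diagonal entries of $H^{-1}$, where $H=w_1+1+\rho^2+\rho(T_\theta+T_\theta^*)$. Since $\theta$ is irrational, $\tau(aT_\theta^j)=\II(j=0)\int a$ for bounded functions $a$. Expanding the powers of $H$ gives $\tau(H^q)=\int_0^1(H_t^q)_{00}dt$ for all $q\ge0$. The spectra of $H$ and $H_t$ lie in one compact subinterval of $(0,\infty)$, on which $1/x$ is a uniform limit of polynomials.

(iii) Let $\dot U_l$ be the unitary multiplier with symbol $e^{i\pi\theta_lm^2}$, $m\in\mathbb Z$. Since $\tau$ involves only positive frequencies, we may replace $U_l$ by $\sqrt{p_l}\,\dot U_l$. The operator $S_l=\dot U_l^*e_1\dot U_l$ satisfies $S_le_m=e^{-i\pi\theta_l(2m+1)}e_{m+1}$. The diagonal of any word in the $S_l^{\pm1}$ is therefore a multiple of a sequence $e^{i\gamma m}$, and it has a Ces\`aro limit. Approximate $w_l$ by its Fej\'er means, use (\ref{holder}), and approximate $1/x$ by polynomials. This shows that $\tau(A^{-1})$ does not depend on $\omega$.

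For $l\ne l'$ and $\theta=\theta_l-\theta_{l'}$, we have
\begin{equation}\label{torus}
S_lS_{l'}=e^{-2\pi i\theta}S_{l'}S_l,\qquad\tau(S_l^jS_{l'}^{j'})=\II(j=j'=0).
\end{equation}
Hence $\tau(A)=\bar w$ and $\tau((A-\bar w)^2)=\sum_lp_l^2\|w_l-\int w_l\|^2$. The bounds follow from the identity
\[
\frac1x=\frac1{\bar w}-\frac{x-\bar w}{\bar w^2}+\frac{(x-\bar w)^2}{\bar w^2x}.\qquad\Box
\]

\medskip
\noindent{\bf Proof of Theorem~\ref{th:free}.} We have $\Gamma=\tau(A^{-1})$, which is continuous in $(\xi_{lj})$. By the resolvent identity, changing one $\xi_{lj}$ changes it by at most $C\tau(\II_{I_j})=C/k$. The Efron--Stein inequality gives the variance bound.

{\bf A concave transform.} Let $\xi$ have a law $\mu$ with compact support in $(0,\infty)$. For $y\in[0,\infty]$, put $x_\mu(y)=\EE(\xi+y)^{-1}$. Define $\Psi_\mu$ on $[0,\EE\xi^{-1}]$ by
\[
\Psi_\mu(x_\mu(y))=\EE\frac{\xi}{\xi+y},\qquad\mbox{so that}\qquad
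\Psi_\mu'(x_\mu(y))=\frac{\EE\,\xi(\xi+y)^{-2}}{\EE(\xi+y)^{-2}}>0 .
\]
The last ratio is the mean of $\xi$ under the weight $(\xi+y)^{-2}$. It is nondecreasing in $y$, because $(\xi+y)^2/(\xi+y')^2$ increases in $\xi$ when $y'>y$. Since $x_\mu$ is decreasing, $\Psi_\mu$ is strictly increasing and concave. It is real analytic inside its domain and equals one at the right endpoint.

The $R$-transform is defined by $R_\mu(G_\mu(z))=z-1/G_\mu(z)$, where $G_\mu(z)=\EE(z-\xi)^{-1}$. Thus $\Psi_\mu(x)=xR_\mu(-x)$ for small $x>0$. By Voiculescu~(1986), the law of a sum of free variables is the free convolution of their laws, and its $R$-transform is the sum of theirs. So, for $\mu=\mu_1^p\boxplus\dots\boxplus\mu_r^p$ and small $x$,
\[
\Psi_\mu(x)=\sum_l\Psi_{\mu_l}(p_lx).
\]
A sum of positive operators dominates each summand, so $p_l\Gf(p)\le\EE\xi_{l1}^{-1}$. The identity therefore extends analytically up to $x=\Gf(p)$, which gives
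\begin{equation}\label{freeeq}
\sum_l\Psi_{\mu_l}\big(p_l\Gf(p)\big)=1 .
\end{equation}

{\bf The lower bounds.} Fix $(l,j)$ and put $Y=\II_{I_j}U_l$. Let $A_*$ be $A$ with $\xi_{lj}$ replaced by $w_*$, and let $B=YA_*^{-1}Y^*$. Then $A=A_*+(\xi_{lj}-w_*)Y^*Y$ and $A_*\ge w_*Y^*Y$. Hence $0\le B\le\II_{I_j}/w_*$, and
\[
YA^{-1}Y^*=B\big(1+(\xi_{lj}-w_*)B\big)^{-1}.
\]
The functional $k\tau$ is a state on the algebra $\II_{I_j}\mathfrak A\,\II_{I_j}$. Let $\pi_{lj}$ be the image of the spectral law of $B$ in this state under the map $b\mapsto1/b-w_*$. It is a random probability measure on $[0,\infty]$, it is independent of $\xi_{lj}$, and
\[
k\,\tau(YA^{-1}Y^*)=\int\frac{d\pi_{lj}(y)}{\xi_{lj}+y}.
\]
Put $\bar\pi_l=k^{-1}\sum_j\EE\pi_{lj}$ and $\gamma_l=\EE\tau(U_lA^{-1}U_l^*)$. Sum the last identity over $j$, first without and then with the factor $\xi_{lj}$, and take expectations. This gives
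\[
\gamma_l=\int x_{\mu_l}\,d\bar\pi_l,\qquad
\EE\tau(w_lU_lA^{-1}U_l^*)=\int\Psi_{\mu_l}(x_{\mu_l})\,d\bar\pi_l\le\Psi_{\mu_l}(\gamma_l),
\]
where the last step is Jensen's inequality. Since $\tau$ is a trace, $\sum_l\tau(w_lU_lA^{-1}U_l^*)=\tau(AA^{-1})=1$ and $\sum_l\gamma_l=\EE\Gamma$. With $p_l'=\gamma_l/\EE\Gamma$, we obtain
\[
\sum_l\Psi_{\mu_l}(p_l'\,\EE\Gamma)\ge1 .
\]
Comparison with (\ref{freeeq}) gives $\EE\Gamma\ge\Gf(p')$, which proves (i). If $|u_l(m)|^2\to p_l$, then $\gamma_l=p_l\EE\Gamma$, so $p'=p$. This proves the lower bound in (ii).

{\bf The upper bound.} In (ii) we may replace $U_l$ by $\sqrt{p_l}\,\dot U_l$, where $\dot U_l$ is a unitary multiplier. Then $A=\sum_lA_l$, where
\[
A_l=p_l\sum_j\xi_{lj}P_{lj},\qquad P_{lj}=\dot U_l^*\II_{I_j}\dot U_l .
\]
For each $l$, the $P_{lj}$ are orthogonal projections with sum one. So $\EE e^{-tA_l}$ is the scalar $\EE e^{-tp_l\xi_{l1}}$.

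The Golden--Thompson inequality $\tau(e^{X+X'})\le\tau(e^Xe^{X'})$ holds for self-adjoint $X,X'$ and any tracial state (Ruskai~(1972)). Use it to remove the independent operators $A_l$ one at a time. This gives
\[
\EE\tau(e^{-tA})\le\prod_l\EE e^{-tp_l\xi_{l1}} .
\]
Integration over $t>0$ yields $\EE\Gamma\le\Gc(p)$. Equality for asymptotically linear phases follows by taking expectations in Theorem~\ref{th:ex}(i).

{\bf Chirps: reduction to one crossing.} Under the state $\EE\tau$, the operator $A_l$ has law $\mu_l^p$. Let $l_1,\dots,l_q$ be channels with $l_i\ne l_{i+1}$, and let $a_i$ be polynomials with $\int a_i\,d\mu_{l_i}^p=0$. It suffices to prove that
\begin{equation}\label{alt}
\EE\tau\big(a_1(A_{l_1})\cdots a_q(A_{l_q})\big)\to0\qquad(k\to\infty).
\end{equation}
Indeed, (\ref{alt}) is asymptotic freeness. It makes the moments of $A$ converge to those of the free convolution, and $1/x$ is a uniform limit of polynomials on $[w_*,w^*]$.

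By the classical moment--cumulant formula, the left side of (\ref{alt}) is a linear combination, with coefficients independent of $k$, of the sums
\[
T_\pi=\sum\tau(P_{l_1j_1}\cdots P_{l_qj_q}).
\]
Here $\pi$ is a partition of $\{1,\dots,q\}$ without singletons, $l_i$ is constant on each block, and the sum is over the indices $j_i$ that are constant on each block.

Call $\sum_j\zeta_jP_{lj}$, with independent $\zeta_j$ uniform on the unit circle, a random unitary of channel $l$. For a block of size $b$ in channel $l$, take independent random unitaries $Z_1,\dots,Z_{b-1}$ of that channel. Place $Z_1,Z_1^*Z_2,\dots,Z_{b-1}^*$ at the successive positions of the block. Do this independently for all blocks, and let $W_i$ be the unitary at position $i$. Averaging over the phases forces the indices in each block to agree, so $T_\pi=\EE\tau(W_1\cdots W_q)$.

Choose two successive elements $i<i'$ of a block with $i'-i$ minimal, and put $l=l_i$. Since neighboring channels differ, $i'\ge i+2$ and $l'=l_{i'-1}\ne l$. By minimality, the positions between $i$ and $i'$ belong to distinct other blocks. So the factors of $W=W_{i+1}\cdots W_{i'-1}$ are independent random unitaries.

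Let $\mathcal E_l(X)=\sum_jP_{lj}XP_{lj}$, which is an orthogonal projection for $\|\cdot\|_\tau$. Averaging over the unitary shared by $W_i$ and $W_{i'}$ replaces $W$ by $\mathcal E_l(W)$. By (\ref{holder}) and the Cauchy--Schwarz inequality,
\begin{align*}
|T_\pi|^2\le\EE\|\mathcal E_l(W)\|_\tau^2&=\sum_j\tau\big(P_{lj}\,\mathcal E_{l_{i+1}}\cdots\mathcal E_{l_{i'-1}}(P_{lj})\big)\\
&\le\sum_j\|P_{lj}\|_\tau\|\mathcal E_{l'}(P_{lj})\|_\tau\le\Delta_k^{1/2},
\end{align*}
where $\Delta_k=\sum_{j,j'}\tau(P_{lj}P_{l'j'}P_{lj}P_{l'j'})$.

{\bf Chirps: the crossing vanishes.} Let $K$ and $K'$ be independent random integers with $\Pr(K=m)=\Pr(K'=m)=k|\langle\II_{I_1},e_m\rangle|^2$. For $k\ge2$, the autocorrelation of $\II_{I_1}$ gives
\[
\EE e^{2\pi ixK}=\big(1-k\,{\rm dist}(x,\mathbb Z)\big)_+ .
\]
Expand $P_{lj}$ and $P_{l'j'}$ in powers of $S_l$ and $S_{l'}$. This is justified by Fej\'er approximation and (\ref{holder}). With $\theta=\theta_l-\theta_{l'}$, the relations (\ref{torus}) give
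\[
\Delta_k=\EE e^{2\pi i\theta KK'}\le\Pr\big({\rm dist}(\theta K,\mathbb Z)\le1/k\big).
\]
Since $\theta$ is irrational, for each integer $j\ne0$ we have $\EE e^{2\pi ij\theta K}=0$ for all large $k$. So $\theta K$ modulo one converges in law to the uniform distribution, and $\Delta_k\to0$. This proves (\ref{alt}) and completes the proof of (iii). $\Box$

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Anderson, G.W., Farrell, B. (2014). Asymptotically liberating sequences of random unitary matrices. {\it Adv. Math.} 255.

Bandeira, A.S., Boedihardjo, M.T., van Handel, R. (2023). Matrix concentration inequalities and free probability. {\it Invent. Math.} 234.

Benhaddou, R. (2026). Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.

Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. {\it J. Statist. Plann. Inference} 148.

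Cavalier, L., Golubev, G.K., Picard, D., Tsybakov, A.B. (2002). Oracle inequalities for inverse problems. {\it Ann. Statist.} 30.

Cavalier, L., Tsybakov, A.B. (2002). Sharp adaptation for inverse problems with random noise. {\it Probab. Theory Related Fields} 123.

De Canditiis, D., Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\it Scand. J. Statist.} 33.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. {\it IEEE Trans. Inform. Theory} 45.

Efromovich, S., Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. {\it Statist. Sinica} 6.

Galtchouk, L., Pergamenshchikov, S. (2008). Adaptive nonparametric estimation in heteroscedastic regression models. Part 2: Asymptotic efficiency. arXiv:0804.1584.

Haikin, M., Zamir, R., Gavish, M. (2017). Random subsets of structured deterministic frames have MANOVA spectra. {\it Proc. Natl. Acad. Sci. USA} 114.

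Haikin, M., Zamir, R., Gavish, M. (2018). Frame moments and Welch bound with erasures. {\it Proc. IEEE Int. Symp. Inform. Theory}.

Kneip, A. (1994). Ordered linear smoothers. {\it Ann. Statist.} 22.

Kulik, R., Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. {\it Ann. Statist.} 37.

Kulik, R., Sapatinas, T., Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. {\it Appl. Comput. Harmon. Anal.} 38.

Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. Preprint.

Pastur, L., Figotin, A. (1992). {\it Spectra of Random and Almost-Periodic Operators}. Springer.

Pathak, R., Wainwright, M.J., Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. {\it Ann. Statist.} 52.

Pensky, M., Sapatinas, T. (2009). Functional deconvolution in a periodic setting: uniform case. {\it Ann. Statist.} 37.

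Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Probl. Inform. Transm.} 16.

Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} 18.

Ruskai, M.B. (1972). Inequalities for traces on von Neumann algebras. {\it Comm. Math. Phys.} 26.

Tulino, A.M., Caire, G., Shamai, S., Verd\'u, S. (2010). Capacity of channels with frequency-selective and time-selective fading. {\it IEEE Trans. Inform. Theory} 56.

Voiculescu, D. (1986). Addition of certain non-commuting random variables. {\it J. Funct. Anal.} 66.

Yang, Y. (2001). Nonparametric regression with dependent errors. {\it Bernoulli} 7.

\end{document}
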